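# Sharp Thresholds on the Total Inertia Needed to Accelerate a Forward–Backward Algorithm for Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial forward–backward algorithms are often analyzed under the condition that the inertial parameters $\beta_n\ge 0$ are summable. Chumpungam, Sarnmeta and Suantai imposed this condition on their two-step algorithm with line search and asked for a weaker one. We determine how far it must be weakened before the algorithm can be accelerated, meaning that its worst-case error after $N$ iterations is $o(1/N)$. The parameters are chosen independently of the problem. The worst case is taken over convex composite problems whose gradient has a Lipschitz constant small enough for the first trial step to be accepted. The threshold for the total inertia $\beta_1+\dots+\beta_N$ is $\log N$ if $N$ is known in advance. If one sequence must serve all $N$, the threshold is $\log^2N$ for the best iterate and $\sqrt N$ for the last iterate. Above the last two thresholds, our parameters also give weak convergence to a solution. The construction above $\sqrt N$ needs no Lipschitz assumption, provided that the step sizes are nonincreasing and bounded away from zero. For quadratic problems, we find the optimal error up to a constant factor for every total inertia between $1$ and $N$.

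**Keywords:** convex minimization problems; forward–backward algorithm; inertial technique; line search; lower complexity bounds; silver step sizes

## 1. Introduction

Many models in data classification and image restoration lead to the convex minimization problem

$$\min_{x\in H}\ F(x):=f(x)+g(x),\tag{1}$$

where $H$ is a real Hilbert space, $f$ and $g$ are proper, lower semicontinuous and convex, and $f$ is differentiable. The basic method for (1) is the forward–backward algorithm [2], $x_{n+1}=\operatorname{prox}_{\gamma g}(x_n-\gamma\nabla f(x_n))$. When $\nabla f$ is Lipschitz continuous, its worst-case error after $N$ iterations has order $1/N$. Bello Cruz and Nghia [3] chose the step size by a line search and worked under the following weaker hypotheses.

**Assumption 1.** $f,g$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.

**Assumption 2.** $f$ is differentiable on a neighborhood of $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$.

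The usual way to speed up the method is to apply it at the extrapolated point $x_n+\beta_n(x_n-x_{n-1})$. The parameters of Nesterov [4] and of FISTA [5] give the rate $O(1/N^2)$. Convergence of the iterates was proved for related parameters in [6,7], and recently for the original ones in [8,9]. For these accelerated choices $\beta_n\to1$, so the *total inertia*

$$B_N:=\beta_1+\dots+\beta_N$$

grows like $N$.

Another line of work, including [1,10], allows arbitrary $\beta_n\ge0$ but requires $B_N$ to stay bounded. Chumpungam, Sarnmeta and Suantai [1] combined one inertial step, two forward–backward steps and a line search. They proved weak convergence when $\sum\beta_n<\infty$ and the step sizes are bounded away from zero. Under further conditions they obtained an error bound $O(1/t_n^2)$, where $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$. Summability forces $t_n\to1$, so this bound does not show acceleration. They closed by naming summability as a limitation and asking for a weaker condition.

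This raises a quantitative question: *how much inertia does acceleration require?* We answer it for the algorithm of [1], on the class of problems where a Lipschitz bound makes the line search accept its first trial step. For parameters chosen independently of the problem, there are three answers.

| Requirement: worst-case error $o(1/N)$ | Threshold for $B_N$ |
|---|---|
| $N$ is known in advance | $\log N$ |
| one sequence for all $N$, best iterate | $\log^2N$ |
| one sequence for all $N$, last iterate | $\sqrt N$ |

In each case acceleration is impossible when the allowed total inertia is at most a constant times the threshold. It is possible when the ratio of the two tends to infinity. Thus summable inertia never accelerates, but far less inertia than FISTA uses is enough. The two logarithmic thresholds rely on short runs of parameters larger than one, which [1] permits.

We build on several earlier ideas.

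- Lower bounds through polynomials go back to Nemirovsky [11], and the use of prescribed polynomial roots to Young [12]. Kindermann [13] related inertial iterations to orthogonal polynomials.
- Our construction for general problems adapts the silver recursion of Altschuler and Parrilo [14], in the form of the composition arguments of [15,16]. Silver steps were extended to proximal methods in [17,18]; see [19] for their optimality in gradient descent.
- The one-dimensional tests in Theorem 4 are of the kind used for gradient descent in [20,21].

To our knowledge, these works do not study the dependence of the rate on $B_N$. Two further tools make this possible. The first is an identity between the inertial parameters and the roots of the error polynomial, together with a version for time windows (Lemma 3). The second shows that inertia of order $\log h$ can imitate an explicit subgradient step of length $h$ to any fixed relative accuracy (Lemma 4).

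Section 2 recalls the algorithm and the tools we need. Section 3 proves the thresholds. Section 4 applies them to the models used in [1], and Section 5 lists what remains open.

## 2. Preliminaries

We assume that $\operatorname{dom}g$ is closed and that the solution set $S_*$ of (1) is nonempty. We write $F_*=\min F$ and $R=d(x_1,S_*)$. Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac18)$. The letters $c,C$ denote positive constants that depend at most on $\delta$.

The following method is Algorithm 9 of [1], with its Line Search 3.

**Algorithm 1.** Take $x_0=x_1\in\operatorname{dom}g$ and $\beta_n\ge0$. For $n\ge1$, set

$$\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad y_n=P_{\operatorname{dom}g}\hat x_n,$$
$$z_n=\operatorname{prox}_{\gamma_ng}(y_n-\gamma_n\nabla f(y_n)),\qquad x_{n+1}=\operatorname{prox}_{\gamma_ng}(z_n-\gamma_n\nabla f(z_n)),$$

where $\gamma_n$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

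$$\frac{\gamma_n}2\big(\|\nabla f(z_n)-\nabla f(y_n)\|+\|\nabla f(x_{n+1})-\nabla f(z_n)\|\big)\le\delta\big(\|z_n-y_n\|+\|x_{n+1}-z_n\|\big).\tag{2}$$

Since $x_0=x_1$, we may and do take $\beta_1=0$. As noted in [1], starting the search from $\gamma_{n-1}$ makes the step sizes nonincreasing.

**Definition 1.** Put $L=2\delta/\sigma$. The class $\mathcal C$ consists of the problems (1), on any Hilbert space, in which $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The subclass $\mathcal Q$ consists of those with $g=0$ and $f(x)=\frac12\langle A(x-x^*),x-x^*\rangle$, where $A$ is self-adjoint and $0\preceq A\preceq LI$. For a sequence $\beta=(\beta_n)$, define

$$E_N(\beta)=\sup\frac{\sigma\,(F(x_{N+1})-F_*)}{R^2},\qquad \bar E_N(\beta)=\sup\min_{1\le n\le N}\frac{\sigma\,(F(x_{n+1})-F_*)}{R^2},$$

where the suprema run over $\mathcal C$ and all starting points with $R>0$.

Clearly $\bar E_N\le E_N$. On $\mathcal C$, condition (2) holds with $\gamma_n=\sigma$. Lower bounds on $\mathcal C$ remain valid on the larger class given by Assumptions 1 and 2.

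The first lemma is a variant of inequality (5) of [1].

**Lemma 1.** *Under Assumptions 1 and 2, if (2) holds, then for all $z\in\operatorname{dom}g$,*

$$\|x_{n+1}-z\|^2+4\gamma_n(F(x_{n+1})-F(z))\le\|\hat x_n-z\|^2.\tag{3}$$

**Proof.** For a forward–backward step from $u\in\operatorname{dom}g$ to $u^+$, convexity of $f$ and $g$ gives

$$\|u^+-z\|^2+2\gamma_n(F(u^+)-F(z))\le\|u-z\|^2-\|u^+-u\|^2+2\gamma_n\|\nabla f(u^+)-\nabla f(u)\|\,\|u^+-u\|.$$

Add three instances: the first step at $z$, the second step at $z$, and the second step at $z_n$. Put $a=\|z_n-y_n\|$ and $b=\|x_{n+1}-z_n\|$. By (2), the left side of (3) is at most

$$\|y_n-z\|^2-a^2-3b^2+4\delta(a+b)\max\{a,2b\}.$$

The last term is at most $\frac34a^2$ if $a\ge2b$, and at most $3b^2$ otherwise. Finally, $\|y_n-z\|\le\|\hat x_n-z\|$. ∎

For a problem in $\mathcal C$, let $T$ be the map $\hat x_n\mapsto x_{n+1}$, and put

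$$\Phi=2\sigma(F-F_*),\qquad G(x)=d(0,\partial\Phi(x)).$$

Then (3) reads

$$\|Ty-z\|^2+2(\Phi(Ty)-\Phi(z))\le\|y-z\|^2\qquad(y\in H,\ z\in\operatorname{dom}g).\tag{4}$$

The next estimates are standard.

**Lemma 2.** *On $\mathcal C$, $G$ is finite on the range of $T$, and for $x\in\operatorname{dom}g$,*

$$\|x-Tx\|\le G(x),\qquad G(Tx)\le G(x),\qquad\Phi(x)-\Phi(Tx)\ge G(Tx)^2.$$

**Proof.** Consider one step from $u$ to $u^+$. Put $p=(u-u^+)/\sigma$ and $q=\nabla f(u)-\nabla f(u^+)$, so that $p-q\in\partial F(u^+)$. Cocoercivity of $\nabla f$ [22] and $\sigma L\le1$ give $\langle p,q\rangle\ge\|q\|^2$, that is, $\langle p-q,p\rangle\ge\|p-q\|^2$. Hence $\|p-q\|\le\|p\|$ and $F(u)-F(u^+)\ge\sigma\|p-q\|^2$.

If $v\in\partial F(u)$, then $u=\operatorname{prox}_{\sigma g}(u-\sigma\nabla f(u)+\sigma v)$, so $\|p\|\le\|v\|$. Apply these facts to both steps of $T$. ∎

We also use three classical results.

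- **Opial's lemma** [22]. If $\|u_k-x^*\|$ converges for each $x^*\in S_*$ and all weak cluster points of $(u_k)$ lie in $S_*$, then $(u_k)$ converges weakly to a point of $S_*$.
- **Markov's inequality** [23]. A polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$.
- **Cauchy interlacing** [24]. Deleting one row and the same column of a real symmetric matrix lowers the number of eigenvalues above any given level by zero or one.

## 3. Main Results

**Theorem 1.** *Let $(b_N)$ be a nondecreasing sequence with $b_1\ge1$.*

*(a) There are sequences $\beta^{(N)}$ with $\sum_{n\le N}\beta^{(N)}_n\le b_N$ and $NE_N(\beta^{(N)})\to0$ if and only if $b_N/\log N\to\infty$. The same holds for $\bar E_N$.*

*(b) There is one sequence $\beta$ with $B_N\le b_N$ for all $N$ and $N\bar E_N(\beta)\to0$ if and only if $b_N/\log^2N\to\infty$.*

*(c) There is one sequence $\beta$ with $B_N\le b_N$ for all $N$ and $NE_N(\beta)\to0$ if $b_N/\sqrt N\to\infty$. There is none if $b_N=O(\sqrt N)$.*

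*In the affirmative cases of (b) and (c), $\beta$ can be chosen so that $(x_n)$ converges weakly to a solution for every problem in $\mathcal C$.*

We deduce this from Theorems 2–5 at the end of the section.

### 3.1. The roots of the error polynomial

Define polynomials by $p_{-1}=p_0=1$ and

$$p_n(s)=(1-s)\big[(1+\beta_n)p_{n-1}(s)-\beta_np_{n-2}(s)\big].$$

On $\mathcal Q$ we have $x_{n+1}-x^*=p_n\big(I-(I-\sigma A)^2\big)(x_1-x^*)$. A spectral value $\lambda$ of $A$ corresponds to

$$s=1-(1-\sigma\lambda)^2,\qquad s/2\le\sigma\lambda\le s,\tag{5}$$

and every $s\in[0,2\delta]$ comes from some $\lambda\in[0,L]$. Put

$$w_0=0,\qquad w_n=1+\beta_nw_{n-1},\qquad W_n=w_1+\dots+w_n.$$

The recurrence gives $p_n(0)=1$ and $p_n'(0)=-W_n$.

**Lemma 3.** *We have $p_n(s)=\prod_{j=1}^n(1-s/r_{n,j})$ with $0<r_{n,1}\le\dots\le r_{n,n}\le1$, and*

$$\sum_{j=1}^n\frac1{r_{n,j}}=W_n,\qquad\prod_{j=1}^n\frac1{r_{n,j}}=\prod_{j=1}^n(1+\beta_j).\tag{6}$$

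*Moreover, let $\varrho\in(0,1)$.*

*(i) At most $B_n/\log(1/\varrho)$ roots are smaller than $\varrho$. The reciprocals of the other roots sum to at most $n+B_n/\varrho$.*

*(ii) If $0\le a<n$ and $k=1+\lfloor(B_n-B_a)/\log(1/\varrho)\rfloor$, then*

$$\sum_{j>k}\frac1{r_{n,j}}\le W_a+n+\frac{B_n}\varrho.$$

**Proof.** Let $J_n$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and

$$(J_n)_{j-1,j}=\sqrt{\frac{\beta_j}{(1+\beta_{j-1})(1+\beta_j)}}.$$

The recurrence for tridiagonal determinants gives

$$p_n(1-\xi^2)=\xi^n\det(\xi I-J_n)\prod_{j\le n}(1+\beta_j);$$

compare [13, Theorem 2]. Taking $\xi=1$ shows that all leading minors of $I-J_n$ are positive. The spectrum of $J_n$ is symmetric about $0$, so it lies in $(-1,1)$.

Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues and put $r_{n,j}=1-\max\{\xi_j,0\}^2$. By symmetry of the spectrum, $p_n(s)=\prod_j(1+\beta_j)\prod_j(r_{n,j}-s)$. Evaluating $p_n$ and $p_n'$ at $0$ gives the factorization and (6).

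(i) By (6), $\sum_j\log(1/r_{n,j})\le B_n$, which proves the first claim. For the second, use $1/r\le1+\varrho^{-1}\log(1/r)$ for $\varrho\le r\le1$.

(ii) Deleting row and column $a+1$ of $J_n$ leaves $J_a\oplus J'$, where $J'$ is indexed by $a+2,\dots,n$. Let $D_i$ be the leading minor of $I-J'$ ending at index $i$, multiplied by $\prod_{j=a+2}^i(1+\beta_j)$. Then

$$D_{a+1}=1,\qquad D_{a+2}=1+\beta_{a+2},\qquad D_i-D_{i-1}=\beta_i(D_{i-1}-D_{i-2}).$$

Thus $D_n\ge1$, and $\det(I-J')\ge e^{-(B_n-B_a)}$. This determinant is the product of $1-\xi^2$ over the positive eigenvalues $\xi$ of $J'$, all of which are below $1$. Hence at most $k-1$ of them exceed $\sqrt{1-\varrho}$.

By interlacing, for each $s\le\varrho$ the number of roots of $p_n$ below $s$ exceeds that of $p_a$ by at most $k$. So if $j>k$ and $r_{n,j}<\varrho$, then $r_{n,j}\ge r_{a,j-k}$. The reciprocals of these roots sum to at most $W_a$, and (i) covers the rest. ∎

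### 3.2. A known number of iterations

For $1\le B\le N$, put

$$\Lambda=\Lambda(N,B)=1+\frac B{\log(eN/B)}.$$

A *word* is a finite list of consecutive inertial parameters that begins with $0$. Its *cost* is the sum of its entries.

**Theorem 2.** *Let $1\le B\le N$.*

*(i) There are a finite-dimensional problem in $\mathcal Q$ and a starting point with $R>0$ such that every choice of parameters with $B_N\le B$ gives*

$$\min_{1\le n\le N}F(x_{n+1})-F_*\ge\frac{\delta R^2}{144\,\sigma N\Lambda}.$$

*In particular, this applies to parameters that depend on the iterates.*

*(ii) There are parameters with $B_N\le B$ such that $F(x_{N+1})-F_*\le CR^2/(\sigma N\Lambda)$ for every problem in $\mathcal Q$.*

**Proof.** (i) Let $k=\lfloor\Lambda\rfloor\le2B$, $\varrho=B/(eN)$ and

$$s_j=\frac{\delta(2j-1)^2}{8Nk},\qquad j=1,\dots,k.$$

Then $s_j\le\delta B/N\le\min\{\delta,\varrho/2\}$. Let $A$ be the diagonal matrix whose eigenvalues correspond to the $s_j$ through (5). Take $x^*=0$, and let $x_1$ have coordinates $1/(2j-1)$. Then $R^2\le\pi^2/8$.

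Fix $n\le N$. Let $\psi$ be the product of the factors $1-s/r_{n,j}$ with $r_{n,j}<\varrho$. By Lemma 3(i), $\deg\psi\le k-1$, and the reciprocals of the other roots sum to at most $4N$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$,

$$|\psi(s_j)|\le e^{8Ns_j}|p_n(s_j)|\le e^{1/8}e^{j(j-1)/(2k)}|p_n(s_j)|.$$

The Lagrange basis polynomials $\ell_j$ for the nodes $s_j$ satisfy

$$\begin{aligned}|\ell_j(0)|&=\prod_{i\ne j}\frac{(i-\frac12)^2}{|i-j|(i+j-1)}\\&=\frac1{2j-1}\prod_{i=2}^k\Big(1+\frac1{4i(i-1)}\Big)\prod_{i=1}^{j-1}\Big(1-\frac j{k+i}\Big)\le\frac{e^{1/4}e^{-j(j-1)/(2k)}}{2j-1}.\end{aligned}$$

Therefore

$$1=\psi(0)\le\frac32\sum_j\frac{|p_n(s_j)|}{2j-1}\le\frac32R\Big(\sum_jp_n(s_j)^2\Big)^{1/2}.$$

By (5),

$$\sigma F(x_{n+1})\ge\frac\delta{32Nk}\sum_jp_n(s_j)^2\ge\frac\delta{72NkR^2}.$$

The claim follows from $R^4<2$ and $k\le\Lambda$.

(ii) Consider a word $(0,6,\dots,6,b)$ of length $l\ge2$, with $b\in[0,6]$. After the first row and column of $J_l$ are deleted, all entries are at most $\sqrt6/7$. The remaining matrix therefore has squared norm at most $24/49$. Interlacing gives $r_{l,j}\ge\frac12$ for $j\ge2$, so

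$$|p_l(s)|\le|1-s/r_{l,1}|\qquad(0\le s\le1).$$

The root $r_{l,1}$ is continuous in $b$. For $b=0$ it equals the smallest root for the word without its last entry, and for the word $(0)$ that root is $1$. For $b=6$, (6) gives $r_{l,1}\le(2/7)^{l-1}$. Hence every $r\in(0,1)$ equals $r_{l,1}$ for such a word with $l\le2+\log(1/r)$.

Put $t=\log(eN/B)$ and $k=\lfloor B/(100t)\rfloor$. If $k=0$, then $\Lambda\le101$ and zero inertia suffices. Otherwise put $M=Nk/20$, and concatenate the words for the roots $j^2/M$, $j=1,\dots,k$. Using $k!\ge(k/e)^k$, their total length is at most

$$2k\log\frac{eN}k\le\frac{2B}{100t}(t+\log t+\log100)\le\frac B6.$$

Their cost is thus at most $B$. Fill the remaining positions, at least $N/2$ of them, with zeros. Each word starts with $0$, so the error polynomials multiply. With $u=\sqrt{Ms}$, we get

$$\sqrt{Ms}\,|p_N(s)|\le e^{-10u^2/k}\,u\prod_{j\le k}|1-u^2/j^2|.$$

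For $u\le k/2$, Euler's product for the sine bounds $u\prod_{j\le k}|1-u^2/j^2|$ by $\prod_{j>k}(1-u^2/j^2)^{-1}\le e^{2u^2/k}$. For $u\ge k/2$, the same quantity is at most

$$u\,(2eu/k)^{2k}\le e^{5u}\le e^{10u^2/k}.$$

Hence $s\,p_N(s)^2\le20/(Nk)$ on $[0,1]$. The spectral theorem and (5) finish the proof, since $k\ge c\Lambda$. ∎

### 3.3. One sequence and the best iterate

We now show that a sequence serving every $N$ must keep creating new small roots.

**Theorem 3.** *If $N\bar E_N(\beta)\to0$, then $B_N/\log^2N\to\infty$. This holds even if the worst case is taken only over $\mathcal Q$.*

**Proof.** Fix a small $\varepsilon\in(0,\frac1{100})$. Let the integer $M$ be so large that $\bar E_N\le\varepsilon/N$ and $1/(6N)\le2\delta$ for all $N\ge\sqrt M$. We bound $B_M$ from below, so we may assume $B_M\le M^{1/4}$.

*Claim.* Let $\sqrt M\le N\le M$ and $W_a\le N$. Then there is $n$ with $a<n\le N$ such that $k=1+\lfloor4(B_n-B_a)/\log M\rfloor$ satisfies

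$$k\ge c\,\varepsilon^{-1/4},\qquad W_n\le C_1k^6N,\tag{7}$$

where $C_1\ge2$ is an absolute integer constant.

To prove the claim, take $H=L^2(0,1)$, $x^*=0$ and $x_1\equiv1$. Let $A$ be multiplication by the function $\lambda(t)$ that corresponds to $s=t/(6N)$. By (5) and $\bar E_N\le\varepsilon/N$, some $n\le N$ satisfies

$$\int_0^1t\,p_n\big(t/(6N)\big)^2\,dt\le24\varepsilon.$$

If $n\le a$, then (6) gives $p_n(s)\ge1-sW_a\ge\frac56$ on $[0,1/(6N)]$, which contradicts this bound. So $n>a$.

Lemma 3(ii) with $\varrho=M^{-1/4}$ gives $\sum_{j>k}1/r_{n,j}\le3N$. The product of the corresponding factors of $p_n$ is therefore at least $\frac12$ on $[0,1/(6N)]$. Put

$$\psi(t)=\prod_{j\le\min\{k,n\}}\Big(1-\frac t{6Nr_{n,j}}\Big),\qquad q(t)=\int_0^tu\,\psi(u)^2\,du.$$

Then $\deg q\le4k$ and $0\le q\le96\varepsilon$ on $[0,1]$. Repeated use of Markov's inequality gives

$$1=q''(0)\le Ck^4\varepsilon,\qquad4|\psi'(0)|=|q'''(0)|\le Ck^6\varepsilon.$$

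Since $W_n\le3N+6N|\psi'(0)|$, this proves (7).

Start from $a_0=0$ and $N_0=\lceil\sqrt M\rceil$. While $N_i\le M$, apply the claim to $(a_i,N_i)$. Call the resulting numbers $a_{i+1}$ and $k_i$, and set $N_{i+1}=C_1k_i^6N_i$. Let $I$ be the first index with $N_I>M$. The windows $(a_i,a_{i+1}]$ are disjoint and lie in $[1,M]$, so

$$\log\frac M{N_0}\le\sum_{i<I}\log(C_1k_i^6),\qquad\sum_{i<I}(k_i-1)\le\frac{4B_M}{\log M}.$$

Because $k_i\ge c\,\varepsilon^{-1/4}$, we have $\log(C_1k_i^6)\le\omega(\varepsilon)(k_i-1)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Thus $\liminf_MB_M/\log^2M\ge1/(8\omega(\varepsilon))$. Let $\varepsilon\to0$. ∎

### 3.4. One sequence and the last iterate

**Theorem 4.** *(i) Every sequence $\beta$ satisfies*

$$\limsup_{N\to\infty}\,(N+B_N^2)\,E_N(\beta)\ge c.$$

*(ii) For every nondecreasing sequence $b_N\ge1$, there are $\beta_n\in[0,1)$ with $B_N\le b_N$ for all $N$ and the following property. If Assumptions 1 and 2 hold, and the step sizes satisfy (2) and $\gamma_n\ge\gamma_{n+1}\ge\gamma>0$, then $(x_n)$ converges weakly to a solution and*

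$$F(x_{N+1})-F_*\le\frac{CR^2}{\gamma\,\big(N+\min\{N,b_{\lceil N/2\rceil}\}^2\big)}\qquad(N\ge1).$$

**Proof.** (i) Take $H=\mathbb R$, $g=0$ and $f(x)=x+\frac L2\min\{x,0\}^2$. The minimizer is $-1/L$. While the iterates are nonnegative, $x_{n+1}=x_1-2\sigma W_n$.

Starting from $x_1=4\sigma W_N$, we have $R\le\sigma W_N/\delta$, and the first $N$ errors are at least $2\sigma W_N$. Hence

$$E_N\ge\bar E_N\ge2\delta^2/W_N.\tag{8}$$

Next let $N\ge2$ and start from $x_1=2\sigma W_{N-1}$. Then $R\le\sigma W_{N-1}/\delta$ and $x_N=0$. Iteration $N$ takes place where $f$ is quadratic, so

$$x_{N+1}+1/L=(1-2\delta)^2\,(1/L-2\sigma\beta_Nw_{N-1}).$$

This gives $E_N\ge\delta^3(\beta_Nw_{N-1}-\frac1{4\delta})^2/W_{N-1}^2$. With $C_0=\delta^{-3/2}$, we obtain

$$w_N\le C_0\big(1+\sqrt{E_N}\,W_{N-1}\big).\tag{9}$$

Put $a_n=\sqrt n+B_n$. If $a_n\sqrt{E_n}>1/C_0$ infinitely often, we are done. Otherwise (9) gives $w_n\le C_0+W_{n-1}/a_n$ for large $n$. Use this bound directly when $\beta_n>1$. When $\beta_n\le1$, use it for $w_{n-1}$ in $w_n=1+\beta_nw_{n-1}$. In both cases,

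$$W_n\le\Big(1+\frac{\beta_n}{a_{n-1}}\Big)W_{n-1}+2C_0\le\frac{a_n}{a_{n-1}}W_{n-1}+2C_0.$$

Divide by $a_n\ge\sqrt n$ and sum. We get $W_n\le5C_0a_n^2$ for large $n$, and (8) gives $a_n^2E_n\ge c$.

(ii) We use runs of FISTA [5] separated by zeros. Let $t_0=0$ and $t_{j+1}=(1+\sqrt{1+4t_j^2})/2$, so that $j/2\le t_j\le j$. A *phase* of length $m$ is the word consisting of $0$ followed by $(t_j-1)/t_{j+1}$ for $1\le j<m$.

Phase $i\ge1$ has length $2^i$. It starts at the first iteration $n$ after phase $i-1$ for which $b_n\ge2^{i+1}$. All other iterations are *idle* and have $\beta_n=0$. Then $B_N\le b_N$.

Put $e_n=4\gamma_{n-1}(F(x_n)-F_*)$ for $n\ge2$. Taking $z=x_n$ in (3) gives

$$\|x_{n+1}-x_n\|^2+e_{n+1}\le\beta_n^2\|x_n-x_{n-1}\|^2+e_n.$$

Thus, whenever $\beta_k=0$ and $k\ge2$,

$$\|x_n-x_{n-1}\|^2+e_n\le e_k\qquad(n>k).\tag{10}$$

Let $u_j=x_{k+j}$, $0\le j\le m$, be the points of a phase. Put $\zeta_0=u_0$ and $\zeta_j=u_{j-1}+t_j(u_j-u_{j-1})$. For $x^*\in S_*$, take $z=(1-1/t_{j+1})u_j+x^*/t_{j+1}$ in (3) and multiply by $t_{j+1}^2$. Convexity and $t_{j+1}^2-t_{j+1}=t_j^2$ give, by induction,

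$$\|\zeta_j-x^*\|^2+t_j^2e_{k+j}\le\|u_0-x^*\|^2\qquad(1\le j\le m).\tag{11}$$

Also $u_j=\sum_{l=1}^j(t_l/t_j^2)\zeta_l$, which is a convex combination. So neither a phase nor an idle iteration increases the distance to $x^*$. By (10) and (11), $e_n\le4R^2/m^2$ from the end of a phase of length $m$ onward.

By (3) and (10), $e_{N+1}\le R^2$ always, and $e_{N+1}\le2R^2/N$ if at least half of the first $N$ iterations are idle. If fewer are idle and $N\ge8$, a phase of length at least $N/8$ is complete. Furthermore, phase $i$ is complete after $N$ iterations whenever $2^{i+1}\le\min\{N/2,b_{\lceil N/2\rceil}\}$. These facts prove the rate.

By Opial's lemma, the endpoints of the phases and idle iterations converge weakly to a solution. It remains to treat the interior points when there are infinitely many phases. Fix $x^*\in S_*$. For phase $i\ge2$, put $\Delta_i=\|u_0-x^*\|^2-\|u_m-x^*\|^2$, so that $\Delta_i\to0$. By (11) and the variance identity, $\sum_{l=1}^m(t_l/t_m^2)\|\zeta_l-u_m\|^2\le\Delta_i$. Together with (10), this yields

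$$\|u_j-u_m\|\le\frac{2m}j\sqrt{\Delta_i},\qquad\|u_j-u_0\|\le\frac{4Rj}m.$$

The product of these bounds is $8R\sqrt{\Delta_i}$. Hence the distance from $u_j$ to the nearer endpoint tends to zero, uniformly in $j$. ∎

### 3.5. Acceleration of all problems in $\mathcal C$ with little inertia

Throughout this subsection the problem belongs to $\mathcal C$. An explicit step of length $h$ from $u_0$ along the shortest subgradient of $\Phi$ would satisfy (12) below with $Q=h^2G(u_0)^2$. A short word does almost as well.

**Lemma 4.** *Let $m\ge3$ and $h\ge2m^2$. There is a word $(0,\mu_1,\dots,\mu_l)$, depending only on $m$ and $h$, with $l\le\log_2h$ and cost at most $4m+2l$, that has the following property. Let $G(u_0)<\infty$, and define*

$$\hat u_0=u_0,\qquad u_j=T\hat u_{j-1},\qquad\hat u_j=u_j+\mu_j(u_j-u_{j-1})\quad(1\le j\le l).$$

*Then $\|u_j-u_0\|\le2hG(u_0)$ for all $j$, and for all $z\in\operatorname{dom}g$,*

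$$\|\hat u_l-z\|^2+2h(\Phi(u_0)-\Phi(z))\le\|u_0-z\|^2+Q,\qquad Q=\Big(1+\frac{121}m\Big)h^2G(u_0)^2.\tag{12}$$

**Proof.** Take $l\ge2$, $\mu_1=m$, $\mu_2=\dots=\mu_{l-1}=2$ and $\mu_l\in[m,3m]$. Put $\nu_1=1$ and $\nu_j=2^{j-2}(m+2)-1$ for $j\ge2$. Then $\nu_{j+1}=1+\mu_j\nu_j$ for $j<l$, and $\sum_{i\le j}\nu_i\le2\nu_j$. Choose $l$ and $\mu_l$ so that

$$h=\sum_{j\le l}\nu_j+\mu_l\nu_l.$$

This is possible because the ranges of the right side for consecutive $l$ overlap, and the first begins at $1+(m+1)^2\le2m^2$. Since $h\ge m\nu_l\ge2^l$, the bounds on length and cost follow.

*The speed.* Write $G=G(u_0)$ and $v_j=u_j-u_{j-1}$. By convexity,

$$\Psi_j:=\Phi(u_j)-\Phi(u_0)+G\sum_{i\le j}\|v_i\|\ge0.$$

Put $V_j=(\|v_j\|^2+2\Psi_j)^{1/2}$. Inequality (4) with $y=\hat u_j$ and $z=u_j$ gives

$$V_{j+1}^2\le\mu_j^2\|v_j\|^2+2\Psi_j+2GV_{j+1}.$$

Hence $V_{j+1}\le(\mu_j^2\|v_j\|^2+2\Psi_j)^{1/2}+2G$. By Lemma 2, $\|v_1\|\le G$ and $\Psi_1\le G^2$. Therefore $V_2\le(m+3)G$, and $V_{j+1}\le2V_j+2G$ for $2\le j<l$. Solving this recursion, we obtain

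$$\|v_j\|\le(1+3/m)\,\nu_jG\qquad(1\le j\le l).$$

This proves the bound on $\|u_j-u_0\|$. It also gives

$$\|u_j-u_0\|\le4\nu_jG,\qquad\|\hat u_l-u_0\|^2\le(1+9/m)h^2G^2.$$

*The direction.* Put $a_j=\hat u_{j-1}-u_j$, so that $\|a_j\|\le4\nu_jG$. By (4) and convexity,

$$\begin{aligned}\langle a_j,z-u_0\rangle&\le\Phi(z)-\Phi(u_j)+\tfrac12\|a_j\|^2+\langle a_j,u_j-u_0\rangle\\&\le\Phi(z)-\Phi(u_0)+28\nu_j^2G^2.\end{aligned}$$

Define $c_{l+1}=1$ and $c_j=1+\mu_jc_{j+1}$. Summation by parts gives

$$u_0-\hat u_l=\sum_{j\le l}c_ja_j,\qquad\sum_{j\le l}c_j=h.$$

Also $c_j\nu_j\le\nu_j+c_{j+1}\nu_{j+1}$ for $j<l$, so $c_j\nu_j\le h$ for all $j\le l$. Consequently $\sum_jc_j\nu_j^2\le2h\nu_l\le2h^2/m$, and

$$2\langle u_0-\hat u_l,z-u_0\rangle\le2h(\Phi(z)-\Phi(u_0))+112h^2G^2/m.$$

Expanding $\|\hat u_l-z\|^2$ around $u_0$ proves (12). ∎

Consider a word that begins with two zeros. Its iterates depend only on its first extrapolated point $y$, which we now allow to be any point of $H$. We say that the word has *type* $(\tau,\eta)$ if, for all problems in $\mathcal C$, all $y\in H$ and all $z\in\operatorname{dom}g$, its last iterate $x$ and each of its iterates $u$ satisfy

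$$\|x-z\|^2+2\tau(\Phi(x)-\Phi(z))+e^{-\eta}\tau^2G(x)^2\le\|y-z\|^2,\tag{13}$$

$$\|u-z\|^2\le4\big(\|y-z\|^2+2\tau\Phi(z)\big).\tag{14}$$

Inequality (13) is modeled on the invariants of [15,16]. Put $\rho=1+\sqrt2$.

**Lemma 5.** *Let $d\ge1$ and $m=\lceil24200\,(5/4)^d\rceil$, and let $n\ge5m^2$ be an integer. There is a word of type $(\tau,\frac1{50})$ with*

$$\tfrac12\rho^dn\le\tau\le\rho^dn,\qquad\text{length}\le2^{d+1}n,\qquad\text{cost}\le2^d(4m+2\log_2n+4).$$

**Proof.** Put $\eta_j=(4/5)^{d-j}/50$ for $0\le j\le d$. Then $121/m\le\eta_0/4$.

*The first word.* For $n$ zeros, the iterates are $u_j=T^jy$. Lemma 2 gives $\Phi(u_j)-\Phi(u_n)\ge(n-j)G(u_n)^2$ for $j\ge1$. Summing (4) proves (13) with $\tau=n$, because $n(n-1)\ge e^{-\eta_0}n^2$. Partial sums of (4) give (14). So this word has type $(n,\eta_0)$.

*Joining two copies.* Suppose that a word has type $(\tau,\eta)$, where $\tau\ge n$ and $\eta_0\le\eta\le\frac1{50}$. Put

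$$\alpha=\sqrt2-1-\frac{5\eta}{24}\ge0.41,\qquad h=\alpha\tau\ge2m^2,\qquad K=\frac{3+\alpha}{1-\alpha}.$$

As functions of $\alpha$, both $\alpha^2K$ and $K/(2+\alpha)^2$ equal $1$ at $\sqrt2-1$. On $[0.41,\sqrt2-1]$, the logarithmic derivative of the first is at least $6$, and that of the second is at most $6/5$. Hence

$$\alpha^2K\le e^{-5\eta/4},\qquad K\ge e^{-\eta/4}(2+\alpha)^2.\tag{15}$$

Run the word, then the word of Lemma 4, and then a second copy of the first word with its leading zero omitted. The point $y'=\hat u_l$ of Lemma 4 is thus the first extrapolated point of the second copy. Let $x'$ and $x''$ be the last iterates of the two copies, and put

$$P'=e^{-\eta}\tau^2G(x')^2,\qquad P''=e^{-\eta}\tau^2G(x'')^2,\qquad D=\Phi(x')-\Phi(x'').$$

Let $Q$ be as in (12) with $u_0=x'$. By (15) and $121/m\le\eta/4$, we have $KQ\le P'$.

Apply (12), and (13) for the second copy, at $z=x'$ and at $z=x''$:

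$$\|y'-x'\|^2\le Q,\qquad\|y'-x''\|^2+2hD\le\|x'-x''\|^2+Q,$$
$$\|x''-x'\|^2-2\tau D+P''\le\|y'-x'\|^2,\qquad P''\le\|y'-x''\|^2.$$

The sum of these four inequalities gives $(\tau-h)D\ge P''-Q$.

Now add (13) for both copies and (12), at an arbitrary $z$:

$$\|x''-z\|^2+2(2\tau+h)(\Phi(x'')-\Phi(z))+\big[2(\tau+h)D+P'+P''-Q\big]\le\|y-z\|^2.$$

The bracket is at least $K(P''-Q)+P'\ge KP''$. By (15), this proves (13) for the joined word with parameters $(2\tau+h,\,5\eta/4)$.

We check (14) for the joined word. It is inherited on the first copy. The iterates of Lemma 4 lie within $2hG(x')\le\sqrt{P'}$ of $x'$, and (13) gives $\|x'-z\|^2+P'\le\|y-z\|^2+2\tau\Phi(z)$. So they satisfy (14). Finally, (12), (13) and $Q\le P'$ give

$$\|y'-z\|^2\le\|y-z\|^2+2(\tau+h)\Phi(z),$$

which covers the second copy.

*Counting.* After $d$ joinings we have type $(\tau,\frac1{50})$ with $\tau=n\prod_{j<d}(\rho-5\eta_j/24)$. The bounds on $\tau$ follow from $\sum_{j<d}\eta_j\le\frac4{50}$. At level $j$ there are $2^{d-1-j}$ insertions, each of which adds $l\le\log_2n+2j$ iterations. In total they add at most $2^d(\log_2n+2)$ iterations. This gives the bounds on length and cost. ∎

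**Theorem 5.** *(i) For $1\le B\le N$, there are parameters with $B_N\le B$ and*

$$E_N\le\frac C{B^2+N\Lambda(N,B)^{1/5}}.$$

*(ii) Let $b_N\ge1$ be nondecreasing with $b_N/\log^2N\to\infty$. There is a sequence $\beta$ with $B_N\le b_N$ for all $N$ such that $N\bar E_N(\beta)\to0$ and $(x_n)$ converges weakly to a solution for every problem in $\mathcal C$.*

**Proof.** (i) Appending zeros to a word does not increase the error. Zeros alone give $E_N\le C/N$. By (11), one phase of length $\lfloor B\rfloor$ gives $E_N\le C/B^2$. It therefore suffices to reach $C/(N\Lambda^{1/5})$. We may assume $B\le N^{4/5}$, since otherwise $N\Lambda^{1/5}\le2B^2$. Then $\Lambda\le1+5B/\log(eN)$.

For a small absolute constant $c_1$, let $d$ be the largest integer with $(5/2)^d\le c_1B/\log(eN)$. If $d<1$, then $\Lambda\le C$ and zeros suffice. Otherwise apply Lemma 5 with $n=\lfloor N/2^{d+1}\rfloor$. This is allowed when $c_1$ is small, because

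$$2^{d+1}\cdot5m^2\le C(25/8)^d\le C(5/2)^{5d/4}\le Cc_1^{5/4}N.$$

The word has length at most $N$, and its cost is at most $C(5/2)^d\log(eN)\le B$. Since $(\rho/2)^5>5/2$,

$$\tau\ge\frac N8\Big(\frac\rho2\Big)^d\ge cN\Lambda^{1/5}.$$

Taking $z\in S_*$ in (13) gives $E_N\le1/(4\tau)$.

(ii) Call the iterations $2^i\le n<2^{i+1}$ *epoch* $i$. For fixed $d$ and large $i$, Lemma 5 with first word of length $2^{i-d-1}$ gives a word of length at most $2^i$ and cost at most $K_d\,i$. Here $K_d$ depends only on $d$ and may be taken increasing.

Choose $i_1<i_2<\cdots$ so that, for all $i\ge i_d$, this word exists and $b_{2^i}\ge K_d\,i^2$. In epoch $i$ with $i_d\le i<i_{d+1}$, use this word followed by zeros. Use zeros before epoch $i_1$. For $N$ in such an epoch $i$, we have $B_N\le K_d\,i^2\le b_N$.

The word in epoch $i$ has a parameter $\tau_i$ between $\frac14\,2^i(\rho/2)^d$ and $\frac12\,2^i(\rho/2)^d$. Thus $\tau_i/2^i\to\infty$ and $\tau_i\le C\tau_{i-1}$. Write $X_i=x_{2^i}$. By (13) and (4), for $x^*\in S_*$ and $i\ge i_1$,

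$$\|X_{i+1}-x^*\|^2+2\tau_i\Phi(X_{i+1})\le\|X_i-x^*\|^2.$$

Hence $\bar E_N\le1/(4\tau_{i-1})$ for $N$ in epoch $i>i_1$, and so $N\bar E_N\to0$.

The same inequality gives $\tau_{i-1}\Phi(X_i)\to0$. By Opial's lemma, $(X_i)$ converges weakly to a solution. Now take $y=z=X_i$ in (14), and use (4) for the appended zeros. Every iterate $u$ of epoch $i$ satisfies

$$\|u-X_i\|^2\le C\tau_i\Phi(X_i)\le C\tau_{i-1}\Phi(X_i)\to0.$$

So the whole sequence has the same weak limit. ∎

**Proof of Theorem 1.** If $b_N/\log N\to\infty$, then $\Lambda(N,\min\{b_N,N\})\to\infty$, and Theorem 5(i) gives acceleration. Otherwise $b_N=O(\log N)$ along a subsequence. There $\Lambda(N,b_N)$ is bounded, and Theorem 2(i) rules out acceleration, even for the best iterate. This proves (a). Part (b) follows from Theorems 3 and 5(ii), and part (c) from Theorem 4. ∎

**Remark 1.** Parameters larger than one are necessary for the logarithmic thresholds. If all $\beta_n\le1$, induction gives $w_n\le1+B_n$, so $W_N\le N+B_N(1+B_N)$. By (8), $\bar E_N\ge c/(N+B_N^2)$ for every $N$. Together with Theorem 4(ii), this shows that for such parameters all three forms of acceleration are possible exactly when $b_N/\sqrt N\to\infty$.

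**Remark 2.** Theorem 1 also holds for the usual one-step iteration $x_{n+1}=\operatorname{prox}_{\sigma g}(\hat x_n-\sigma\nabla f(\hat x_n))$ on $\mathcal C$. With $\Phi=\sigma(F-F_*)$, inequality (4) is the basic estimate of [5], and the proof of Lemma 2 applies to a single step. In (5) one takes $s=\sigma\lambda$. In the proof of Theorem 4(i), $2\sigma$ becomes $\sigma$ and $(1-2\delta)^2$ becomes $1-2\delta$. Only the constants change.

## 4. Applications to Data Classification and Image Restoration Problems

Both applications in [1], the training of an extreme learning machine and image deblurring, are instances of the LASSO problem

$$\min_{x\in\mathbb R^k}\ \|Mx-y\|_2^2+\lambda\|x\|_1.\tag{16}$$

This problem belongs to $\mathcal C$ when $\sigma\|M\|^2\le\delta$, so the upper bounds of Theorems 4 and 5 apply to it. The lower bound of Theorem 2 also holds within this model.

**Corollary 1.** *For every $\lambda>0$ and $1\le B\le N$, the problem in Theorem 2(i) may be replaced by an instance of (16) with $\sigma\|M\|^2\le\delta$.*

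**Proof.** Let $A$ be the positive diagonal matrix from that proof. All points generated in $N$ iterations lie in one bounded set, uniformly over the parameters with $B_N\le B$. Translate the problem so that its minimizer is $x^*=t\mathbf 1$, with $t$ so large that $x^*$ and all these points have positive coordinates.

Put $M=(A/2)^{1/2}$, and define $y$ by $2My=Ax^*+\lambda\mathbf 1$. On the positive orthant, (16) equals the translated quadratic plus a constant, so $x^*$ is its unique minimizer. A forward–backward step for (16) maps $x$ to $x-\sigma A(x-x^*)$ whenever the latter has positive coordinates. Thus the two runs coincide. ∎

The three inertial rules tested in [1], including the one that depends on $\|x_n-x_{n-1}\|$, all satisfy $\sum_n\beta_n<1000$. By Corollary 1, their worst-case error on (16) is at least $cR^2/(\sigma N)$ for large $N$. This does not conflict with the gains reported there. Those experiments stop after 200 or 300 iterations, when $B_N$ is still comparable to $N$.

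## 5. Conclusions

For the algorithm of [1] on the class $\mathcal C$, summable inertia cannot improve the worst-case order $1/N$. With parameters chosen independently of the problem, acceleration begins at total inertia $\log N$, $\log^2N$ or $\sqrt N$, according to the guarantee required. In the last two cases it is compatible with weak convergence of the iterates. These are statements about orders of growth, and the constants in Lemma 5 are too large for practical use.

Two questions remain open. First, the optimal error for a known $N$ has order $1/(N\Lambda)$ on quadratic problems, while on $\mathcal C$ we have only placed it between $c/(N\Lambda)$ and $C/(B^2+N\Lambda^{1/5})$. Second, the constructions at the two logarithmic thresholds use a Lipschitz gradient and a line search that accepts its first trial step. We do not know whether they extend, as Theorem 4(ii) does, to Assumptions 1 and 2.

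## References

1. Chumpungam, D.; Sarnmeta, P.; Suantai, S. A new forward–backward algorithm with line search and inertial techniques for convex minimization problems with applications. *Mathematics* **2021**, *9*, 1562.
2. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
3. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
4. Nesterov, Y. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **1983**, *269*, 543–547.
5. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
6. Chambolle, A.; Dossal, C. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* **2015**, *166*, 968–982.
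7. Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **2018**, *28*, 849–874.
8. Jang, U.; Ryu, E.K. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.
9. Boţ, R.I.; Fadili, J.; Nguyen, D.-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.
10. Hanjing, A.; Suantai, S. A fast image restoration algorithm based on a fixed point and optimization method. *Mathematics* **2020**, *8*, 378.
11. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
12. Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.* **1953**, *32*, 243–255.
13. Kindermann, S. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. arXiv:2101.08168, 2021.
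14. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.* **2025**.
15. Zhang, Z.; Jiang, R. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.
16. Grimmer, B.; Shu, K.; Wang, A.L. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
17. Bok, J.; Altschuler, J.M. Accelerating proximal gradient descent via silver stepsizes. In Proceedings of the Conference on Learning Theory, 2025.
18. Wang, B.; Ma, S.; Yang, J.; Zhou, D. Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. Preprint, 2024.
19. Jeong, Y.; Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
20. Kornowski, G.; Shamir, O. Open problem: Anytime convergence rate of gradient descent. In Proceedings of the Conference on Learning Theory, 2024.
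21. Tsai, C.-E.; Fatkhullin, I.; Zhang, L.; He, N. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
22. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
23. Borwein, P.; Erdélyi, T. *Polynomials and Polynomial Inequalities*; Springer: New York, NY, USA, 1995.
24. Horn, R.A.; Johnson, C.R. *Matrix Analysis*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2013.
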